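# The Price of Ohm's Law on Multiclass Multihop Wireless Networks: Worst-Case Routing Cost and Throughput

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A routing policy obeys Ohm's law if its long-run link flows are the currents of a circuit that is built on the network graph and does not depend on the arrival rates. Banirazi, Jonckheere and Krishnamachari proposed such a policy in order to minimize the Dirichlet routing cost on the whole capacity region. We determine how much every such policy must lose to interference on directed networks with constant channels, even when each link may have an arbitrary monotone current-voltage law.

With $m$ links, the worst-case loss is a factor $\Theta(\sqrt m)$, both in throughput and, when capacities do not bind, in cost. The upper bounds concern fluid flows and use a different circuit for each objective. For cost, a cubic law attains the bound. If the only interference is that a node transmits to one neighbor at a time, the worst-case loss is $\Theta(\Delta)$, where $\Delta$ is the maximum out-degree. In that model the loss is $n^{1-o(1)}$ on some $n$-node multiclass networks. It is $\Omega(n^{1/32})$ even with one destination, three hops, and unit capacities and cost factors.

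## 1. INTRODUCTION

Consider a slotted wireless network on a simple directed graph $(\mathcal V,\mathcal E)$, where the packets bound for $d\in\mathcal K\subseteq\mathcal V$ form class $d$. A policy that sends $f_e^{(d)}(t)$ packets of class $d$ over link $e$ in slot $t$ pays the Dirichlet routing cost

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\sum_{e\in\mathcal E}\sum_{d\in\mathcal K}\rho_e^{(d)}f_e^{(d)}(t)^2,\tag{1}$$

where $\rho_e^{(d)}\ge1$ are the link cost factors.

The approach of [1] to minimizing (1) replaces each link by a diode and a saturating resistor. Theorem 5 and Corollary 1 of [1] state that, for all stabilizable arrivals, the long-run flows of a certain protocol are the currents of this circuit, and that the protocol minimizes (1). These statements are made for every interference model in which a node transmits to at most one neighbor at a time.

That circuit ignores interference. One could try to account for it by tuning the conductances, or by using other nonlinear elements. We ask how far this can go. Our circuits may depend on the graph, the capacities, the cost factors and the interference model, but not on the arrival rates. Some such restriction is necessary, since any single acyclic uniclass flow is the current of a suitable circuit. The model includes:

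- the circuits of [1], with arbitrary conductances and saturation levels;
- minimum-cost routing for arbitrary strictly convex, superlinear link penalties;
- uniclass shortest-path equilibria in which each link metric is a continuous, strictly increasing, unbounded function of that link's own load.

We call the factor lost by the best circuit the *price of Ohm's law*.

**Related Work.** The equivalence of monotone circuits and separable convex flow problems is classical [2]. Back-pressure is throughput-optimal [3], but its scheduler compares different links, so its flows need not follow a link-by-link law. A later uniclass treatment of the protocol of [1] analyzes it under an additional optimal-substructure assumption [4].

The closest results concern oblivious routing, in which each source-destination pair has a fixed traffic split. On undirected wired networks, Goranci, Henzinger, Räcke and Sricharan [5] recently showed that one linear circuit is $O(\log|\mathcal V|)$-competitive. With directed links or node capacities, oblivious routing loses $\Omega(\sqrt{|\mathcal V|})$ even for a single sink, and $O(\sqrt{|\mathcal V|}\log|\mathcal V|)$ is achievable in that case [6, 7].

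Neither of the last two bounds transfers to circuits. An oblivious routing need not come from node voltages. A nonlinear circuit, for its part, adapts to traffic, and it has throughput price 1 on the example of [6, 7]. We do reuse the averaging argument of those papers in Lemma 4. Other borrowed tools are credited where they appear.

**Contribution.** First, we show that the worst-case price is $\Theta(\sqrt{|\mathcal E|})$, for throughput and for cost with nonbinding capacities (Theorems 1, 5 and 6). For throughput it is also $\Theta(\sqrt{|\mathcal V||\mathcal K|})$.

Second, under the weakest interference allowed in [1], the worst-case price is $\Theta(\Delta)$ and can reach $|\mathcal V|^{1-o(1)}$ (Theorems 2 and 4).

Third, under the same interference the price remains polynomial with a single class (Theorem 3). On these networks no policy at all has Ohmic flows throughout the capacity region. Hence Theorem 5 of [1] does not hold in its stated generality, and no change of protocol or monotone link laws repairs it.

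The lower bounds apply to packet policies, even those that know the arrival rates. The upper bounds construct circuits with good fluid flows. They do not supply a statistics-free protocol.

**Notation.** We write $[k]=\{1,\dots,k\}$, $a^+=\max\{a,0\}$, and $\|\cdot\|$ for the Euclidean norm. The maximum out-degree is $\Delta$. We use the convention $0/0=0$.

## 2. PRELIMINARIES

### 2.1 Channel Interference

Capacities $\mu_e>0$ and cost factors are constant in time. A *schedule* is a set of links that may be active together. Single links are schedules, subsets of schedules are schedules, and no schedule contains two links with the same tail. In the *minimal model*, this last condition is the only restriction. Two links *conflict* if no schedule contains both.

Let $\mathcal P$ be the convex hull of the indicator vectors of schedules. It is closed under decreasing coordinates within $\mathbb R_+^{\mathcal E}$. It contains every nonnegative vector whose entries sum to at most 1.

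### 2.2 Fluid Flows and Their Cost

A *flow for* the arrival rates $\lambda\ge0$ is a vector $f\ge0$ whose class-$d$ net outflow at each node $v\ne d$ is $\lambda_v^{(d)}$. Put

$$x_e(f)=\frac1{\mu_e}\sum_d f_e^{(d)},\qquad z_e(f)=\Big(\sum_d\rho_e^{(d)}\big(f_e^{(d)}\big)^2\Big)^{1/2}.$$

The flow is *schedulable* if $x(f)\in\mathcal P$. The capacity region $\Lambda$ is the set of rates that have a schedulable flow.

A link that is active for a fraction $p_e$ of the time, and then carries $f_e/p_e$, costs $z_e^2/p_e$. So when capacities do not bind, the cost of $f$ is

$$W(f)=\min_{p\in\mathcal P}\sum_e z_e(f)^2/p_e .$$

Let $W^*(\lambda)$ be the infimum of $W$ over the flows for $\lambda$.

**Lemma 1.** *If the expected time-average transmissions of a policy converge to $f$, then $x(f)\in\mathcal P$ and the cost (1) is at least $W(f)$.*

*Proof.* Let $f^T$ be the expected average transmissions over $T$ slots, and let $p^T\in\mathcal P$ be the expected activation frequencies. Then $x(f^T)\le p^T$. By Cauchy–Schwarz, the average cost over these slots is at least $\sum_e z_e(f^T)^2/p_e^T$. Pass to a subsequence on which $p^T$ converges, and use lower semicontinuity. ∎

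If $C$ is a set of pairwise conflicting links, then $\sum_{e\in C}p_e\le1$ on $\mathcal P$. Cauchy–Schwarz then gives

$$\sum_{e\in C}z_e^2/p_e\ \ge\ \Big(\sum_{e\in C}z_e\Big)^2.\tag{2}$$

## 3. OHM'S LAW AND ITS PRICE

### 3.1 General Circuits

A *circuit* assigns to each link a map $g_e:\mathbb R^{\mathcal K}\to\mathbb R_+^{\mathcal K}$ from voltage drops to currents. We require only the following monotonicity.

**(M)** If $g_e(y)$ and $g_e(y')$ both vanish outside coordinate $d$, and $g_e(y)_d>g_e(y')_d$, then $y_d>y'_d$.

A flow is *Ohmic* if there are voltages $u_v\in\mathbb R^{\mathcal K}$, with $u_d^{(d)}=0$ for each class $d$, such that $f_{vw}=g_{vw}(u_v-u_w)$ on every link.

The multiclass law of [1] satisfies (M). On a link that carries only class $d$, it reduces to $\min\{\sigma_e^{(d)}y_d^+,\mu_e\}$, where $\sigma_e^{(d)}$ is the conductance.

We attach two ratios to a circuit.

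- Its *throughput ratio* is the infimum of the $\alpha\ge1$ such that, for every $\lambda\in\Lambda$, the rates $\lambda/\alpha$ have a schedulable Ohmic flow.
- Its *cost ratio* is the infimum of the $\alpha\ge1$ such that every $\lambda$ that has a flow has an Ohmic flow with $W(f)\le\alpha W^*(\lambda)$.

A circuit with several solutions is thus judged by its best one. The *throughput price* and *cost price* of a network are the infima of these ratios over all circuits.

Dirichlet's Principle supplies the circuits for our upper bounds.

**Lemma 2.** *For each link, let $\Phi_e:\mathbb R^{\mathcal K}\to\mathbb R$ be strictly convex and superlinear, and let $D_e\subseteq\mathbb R_+^{\mathcal K}$ be a nonempty polyhedron. Then*

$$g_e(y)=\arg\max_{a\in D_e}\{y\cdot a-\Phi_e(a)\}$$

*defines a circuit. If $\lambda$ has a flow in $\prod_e D_e$, then its unique Ohmic flow is the minimizer of $\sum_e\Phi_e(f_e)$ among such flows.*

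*Proof.* If $g_e(y)\neq g_e(y')$, adding the two strict optimality inequalities gives $(y-y')\cdot(g_e(y)-g_e(y'))>0$. This implies (M). The minimizer exists and is unique by superlinearity and strict convexity. Since the constraints are polyhedral, the Kuhn–Tucker conditions are necessary and sufficient. With the multipliers of flow conservation as voltages, they say exactly that $f$ is Ohmic. ∎

### 3.2 Circuits Cannot Reverse a Preference

All our lower bounds rest on the following observation.

**Lemma 3.** *Consider a circuit and two paths $\Gamma,\Gamma'$ from a node $s$ to a destination $d\ne s$. Let $f,f'$ be Ohmic flows, possibly for different rates, that carry only class $d$ on both paths. Then it cannot happen that $f^{(d)}_e>f'^{(d)}_e$ on every link of $\Gamma$ while $f^{(d)}_e<f'^{(d)}_e$ on every link of $\Gamma'$.*

*Proof.* Summing (M) along $\Gamma$ gives $u_s^{(d)}>u_s'^{(d)}$. Summing it along $\Gamma'$ gives the opposite inequality. ∎

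The next example explains why we price the two objectives separately.

**Proposition 1.** *For every $\alpha\ge1$ there is a five-node uniclass network on which no circuit gives every $\lambda\in\Lambda/\alpha$ a schedulable Ohmic flow whose cost is within a factor $\alpha$ of the cheapest schedulable flow.*

*Proof.* Each of two sources has a direct link to $d$ with $\mu=\rho=1$, and a private two-link detour with $\mu=\alpha$ and $\rho=16\alpha$. Add to the minimal model a conflict between the two direct links. The rates $(\frac34,0)$, $(0,\frac34)$ and $(\frac34,\frac34)$ lie in $\Lambda/\alpha$.

The first two can be served at cost $9/16$, so for them the circuit must send less than $1/4$ on the detour. By Lemma 3, each source splits its traffic in the same way when both are active. The direct links then carry more than 1 in total, which is not schedulable. ∎

## 4. LOWER BOUNDS

All networks in this section have unit capacities and cost factors. The hard arrival vectors give each active source the same rate $\tau$, and the arguments work for every $\tau>0$. The comparison flows use paths that can all be active at once. With constant arrivals and capacities at least $\tau$, immediate forwarding therefore attains the comparison cost.

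### 4.1 Prelude: Commodities with Two Routes

A *commodity* is a source-destination pair.

**Lemma 4.** *Consider an acyclic network and a $k$-regular graph $G$ whose edges are distinct commodities and whose vertices are sets of pairwise conflicting links. Suppose that:*

1. *A commodity joining $C$ and $C'$ has exactly two paths in the network, each with two links. One, its $C$-path, meets $C$. The other, its $C'$-path, meets $C'$.*
2. *For each $C$, the $2k$ paths of the commodities at $C$ are pairwise link-disjoint, and the $k$ that are not $C$-paths together form a schedule.*

*Then the throughput price is at least $k/2$ and the cost price is at least $k/8$.*

*Proof.* Let $\lambda_C$ give rate 1 to each commodity at $C$. Condition 2 shows that $\lambda_C\in\Lambda$ and $W^*(\tau\lambda_C)\le2k\tau^2$.

Fix a circuit and $\tau>0$, and suppose that an Ohmic flow $f_C$ is given for each $\tau\lambda_C$. Under $f_C$, each of the $2k$ paths carries only its own commodity. By Lemma 3, a commodity joining $C$ and $C'$ splits identically under $f_C$ and $f_{C'}$. Hence its $C$-path flow under $f_C$ and its $C'$-path flow under $f_{C'}$ sum to $\tau$.

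Averaging over $G$, some $f_C$ puts at least $k\tau/2$ on the links of $C$. If this flow is schedulable, then $1/\tau\ge k/2$. In any case, (2) gives $W(f_C)\ge k^2\tau^2/4$. ∎

### 4.2 Multiclass Networks

**Theorem 1.** *For every $\kappa\ge1$ and every multiple $k$ of $\kappa$, there is a network with $\kappa$ classes, pairwise conflicts, and $\max\{|\mathcal E|,|\mathcal V||\mathcal K|\}\le4k^2$, whose throughput price is at least $k/2$ and whose cost price is at least $k/8$.*

*Proof.* Take sources $(a,b)$ with $0\le a<k$ and $0\le b<k/\kappa$. Each source is linked to a private row relay and a private column relay. Each relay is linked to all the destinations $0,\dots,\kappa-1$. Then $|\mathcal E|=2k^2/\kappa+2k^2$ and $|\mathcal V||\mathcal K|=3k^2+\kappa^2$.

For $0\le i,j<k$, let commodity $(i,j)$ have source $((j-i)\bmod k,\lfloor i/\kappa\rfloor)$ and destination $i\bmod\kappa$. This lists every source-destination pair once. Put the last link of its row-relay path in a set $R_i$, and the last link of its column-relay path in a set $C_j$. Think of these $2k$ sets as channels. A schedule is any set of links with distinct tails that uses each channel at most once.

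The commodities form a complete bipartite graph on the channels. Those with a common $i$ have distinct sources and distinct channels $C_j$. The same holds with $i$ and $j$ exchanged. So Lemma 4 applies. ∎

Shared channels are almost unnecessary when there are many classes. The next construction uses Behrend's spheres [8] in the manner of Ruzsa and Szemerédi [9].

**Theorem 2.** *In the minimal model, there are arbitrarily large multiclass networks on which both prices are at least $\Delta/16$, and $\Delta\ge|\mathcal V|\,2^{-O(\sqrt{\log|\mathcal V|})}$.*

*Proof.* Let $b=2^r$. By pigeonhole, some sphere centered at the origin contains a set $F\subseteq\{0,\dots,b-1\}^r$ of size $k\ge b^{r-2}/r$. Take four copies $V_0,\dots,V_3$ of $\mathbb Z_{3b}^r$, with $\mathcal K=V_3$. For $a\in F$ and $t\in\{1,2\}$, link each $v\in V_0$ to $v+ta\in V_t$, and each $w\in V_t$ to $w+(3-t)a\in V_3$. Then $\Delta=2k$.

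Commodity $(v,a)$ runs from $v\in V_0$ to $v+3a\in V_3$. A path for it through $V_t$ requires $ta'+(3-t)a''\equiv3a$ with $a',a''\in F$. All coordinates on both sides lie in $[0,3b)$, so equality holds over the integers. Strict convexity of the ball forces $a'=a''=a$. The commodity therefore has exactly two paths, through $v+a\in V_1$ and $v+2a\in V_2$.

The vertices of $G$ are the out-link sets of the nodes in $V_1\cup V_2$. The commodities through $w\in V_t$ are $(w-ta,a)$ for $a\in F$. They have distinct sources $w-ta$, distinct destinations $w+(3-t)a$, and distinct other relays $w+(3-2t)a$. So Lemma 4 applies.

Finally, $|\mathcal V|/k\le4r\,12^r$ and $\log_2|\mathcal V|\ge r^2$. ∎

### 4.3 Uniclass Networks

With one destination in the minimal model, a circuit has a natural defense. It can keep only a few out-links at each relay and read the relay's load from their currents. We build a network in which each out-link is indispensable for some arrival vector, because the relay's other out-links lead into a bottleneck. The relays read a binary table along sets of cells with limited overlaps, an idea familiar from Nisan–Wigderson designs [10].

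**Theorem 3.** *For every $k=2^r\ge32$, there is a three-hop uniclass network in the minimal model, with $\Delta=k$ and $|\mathcal V|\le k^{32}$, whose throughput price is at least $k/20$ and whose cost price is at least $k/600$.*

*Proof.* **The network.** Let $\ell=8r$ and $M=2^\ell=k^8$. Choose $c_1,\dots,c_k\in\{0,1\}^\ell$ at pairwise Hamming distance at least $2r$. A greedy choice works, because a ball of radius $\ell/4$ has at most $2^{0.82\ell}<2^{7r}$ points by the entropy bound.

A *table* is a map $h:[\ell]\times\{0,1\}\to\{0,1\}$. Its $i$-th *reading* is the string

$$h[i]=\big(h(\nu,c_i(\nu))\big)_{\nu\in[\ell]}.$$

Besides the destination $d$, the network has three kinds of nodes:

- a *gateway* $(i,y)$ for each $i\in[k]$ and $y\in\{0,1\}^\ell$, linked to $d$;
- a *relay* for each table $h$, linked to the $k$ gateways $(i,h[i])$;
- a *source* for each unordered pair $\{h,h'\}$ of distinct tables, linked to $h$ and $h'$.

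There are $\binom{M^2}2+M^2+kM+1\le M^4=k^{32}$ nodes.

An *$i$-block* is a set $A$ of $M$ tables obtained by fixing the $\ell$ cells that $c_i$ does not read. On $A$, the map $h\mapsto h[i]$ is a bijection onto $\{0,1\}^\ell$. For $j\ne i$, the word $c_j$ reads at least $2r$ fixed cells, so $h[j]$ takes at most $M/k^2$ values on $A$. Hence the set

$$S=\{(j,h[j]):h\in A,\ j\ne i\}$$

contains at most $M/k$ gateways.

**The arrivals.** Fix $Y\subseteq\{0,1\}^\ell$ of size $M/k$ and a $k$-to-one map $\varphi:\{0,1\}^\ell\to Y$. Let $\hat y$ be the table with both columns equal to $y$. Every reading of $\hat y$ is $y$.

A *scenario* $(i,A,t)$ consists of an index $i$, an $i$-block $A$ and a table $t$. The *partner* of $h\in A$ is $h'=t+\hat y$, where $y=\varphi(h[i])$ and addition is modulo 2. Let $H=\{t+\hat y:y\in Y\}$ be the set of partners. The scenario is *proper* if $H\cap A=\emptyset$.

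In a proper scenario, give rate $\tau$ to the $M$ sources $\{h,h'\}$ with $h\in A$. The paths

$$\{h,h'\}\to h\to(i,h[i])\to d\tag{3}$$

share only $d$. So these rates lie in $\Lambda$ when $\tau=1$, and $W^*\le3M\tau^2$.

Put $Z=H\cup S$, so that $|Z|\le2M/k$. Let $L(f)$ be the sum of the outflows of the nodes in $Z$.

**Claim.** For every circuit and every $\tau>0$, some proper scenario has no Ohmic flow with $L(f)\le M\tau/10$.

Suppose otherwise, and fix such a flow for each proper scenario. Draw indices $i,j$ and tables $h,t$ independently and uniformly. Let $A$ be the $i$-block of $h$, and let $h'$ be the partner of $h$ in $(i,A,t)$. The quadruple $(h,i,h',j)$ is uniformly distributed and determines the scenario. If the scenario is proper, let $\Gamma$ be the path (3), and let $\Gamma'$ be

$$\{h,h'\}\to h'\to(j,h'[j])\to d .$$

Call the quadruple *decisive* if its scenario is proper, every link of $\Gamma$ carries more than $\tau/2$, and every link of $\Gamma'$ carries less than $\tau/2$.

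Each table $t+\hat y$ lies in $A$ with probability $1/M$, so the scenario is improper with probability at most $1/k$. Now condition on a proper scenario. Then $h$ is uniform on $A$, and $(h',j)$ is uniform on $H\times[k]$. We exclude three events.

(a) Let $a(h)$ be the flow on the middle link of $\Gamma$. The only active source linked to $h$ is $\{h,h'\}$, so $a(h)\le\tau$. The remaining $\tau-a(h)$ of that source's traffic passes through $Z$. Thus $\sum_{h\in A}(\tau-a(h))\le M\tau/10$, and $a(h)\le\tau/2$ has probability at most $1/5$. Outside this event, all three links of $\Gamma$ carry more than $\tau/2$, and the first link of $\Gamma'$ carries less than $\tau/2$.

(b) The middle link of $\Gamma'$ is uniform among the $M$ links leaving $H$, which carry at most $M\tau/10$ in total. So it carries at least $\tau/2$ with probability at most $1/5$.

(c) Since $(t+\hat y)[j]=t[j]+y$, the $M$ links leaving $H$ end at distinct gateways. So with probability at most $2/k$, either $j=i$ or the gateway of $\Gamma'$ lies in $S$. Outside this event, that gateway has no link from $A$ and exactly one link from $H$. Relays outside $A\cup H$ carry nothing, so the last two links of $\Gamma'$ carry equal flows.

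The quadruple is therefore decisive with probability at least $1-\frac25-\frac3k>\frac12$. Hence, for some quadruple, both $(h,i,h',j)$ and $(h',j,h,i)$ are decisive. They involve the same two paths with their roles exchanged. This contradicts Lemma 3 and proves the claim.

**The prices.** Take the scenario given by the claim and any Ohmic flow $f$ for it. If $f$ is schedulable, each node sends at most 1. Then $M\tau/10<L(f)\le2M/k$, so $1/\tau>k/20$.

For cost, apply (2) to the out-links of each node of $Z$, and then apply Cauchy–Schwarz over $Z$:

$$W(f)\ge\frac{L(f)^2}{|Z|}\ge\frac{kM\tau^2}{200}\ge\frac k{600}\,W^*.\qquad∎$$

## 5. ANALYSIS OF THE BEST CIRCUITS

### 5.1 The Minimal Model

Theorems 2 and 3 have the right dependence on $\Delta$.

**Theorem 4.** *In the minimal model, both prices are at most $\Delta$.*

*Proof.* The constant vector $1/\Delta$ lies in $\mathcal P$, so $\sum_e z_e^2\le W\le\Delta\sum_e z_e^2$. Lemma 2 with $\Phi_e=z_e^2$ and $D_e=\mathbb R_+^{\mathcal K}$ gives the cost bound.

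For throughput, restrict $D_e$ by $x_e\le1/\Delta$. Every flow within these limits is schedulable, and $\lambda/\Delta$ has such a flow whenever $\lambda\in\Lambda$. ∎

If every set of links could be active together, the same proof would give price 1. The losses of Section 4 therefore disappear without interference, although the links remain directed.

### 5.2 Minimum Cost Routing

Under general interference, the conductances $1/\rho$ of [1] can have a cost ratio of order $|\mathcal E|$. Give one source a direct link with $\rho=1$ and $k\ge2$ two-link detours with $\rho=k/2$, and let all links conflict. Half of a unit current takes the detours. By (2) this costs at least $k/2$, whereas the direct link costs 1.

A cubic law does quadratically better. Let $p^\circ$ maximize $\sum_e\log p_e$ on $\mathcal P$. This is the proportionally fair point [11], and its first-order condition is

$$\sum_e p_e/p_e^\circ\le|\mathcal E|\qquad\text{for all }p\in\mathcal P.\tag{4}$$

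From here on, $D_e=\mathbb R_+^{\mathcal K}$.

**Theorem 5.** *Consider any network of Section 2. The circuit with $\Phi_e=z_e^{4/3}/(p_e^\circ)^{1/3}$ has cost ratio at most $\sqrt{|\mathcal E|}$.*

For one class, after rescaling voltages, its law is

$$f_{vw}=p^\circ_{vw}\,\rho_{vw}^{-2}\,\big((u_v-u_w)^+\big)^3 .$$

*Proof.* Write $J=\sum_e\Phi_e$. Since the Ohmic flow minimizes $J$, it suffices to show that every nonzero flow satisfies

$$W\le J^{3/2}\le\sqrt{|\mathcal E|}\;W.$$

Let $p$ attain $W$. Hölder's inequality, $p_e\le1$ and (4) give

$$J=\sum_e\Big(\frac{z_e^2}{p_e}\Big)^{2/3}\Big(\frac{p_e^2}{p_e^\circ}\Big)^{1/3}\le W^{2/3}|\mathcal E|^{1/3}.$$

For the other inequality, the vector $w_e=\Phi_e/J$ sums to 1 and so lies in $\mathcal P$. Since $\sqrt{w_ep_e^\circ}\le(w_e+p_e^\circ)/2$, the vector $(\sqrt{w_ep^\circ_e})_e$ lies in $\mathcal P$ too. Therefore

$$W\le\sum_e\frac{z_e^2}{\sqrt{w_ep_e^\circ}}=J^{1/2}\sum_e\frac{z_e^{4/3}}{(p_e^\circ)^{1/3}}=J^{3/2}.\qquad∎$$

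### 5.3 Throughput

For throughput, the number of links can be replaced by the number of queues. Let $\mathcal Q$ be the set of pairs $(v,d)$ such that $v\ne d$ and $v$ can reach $d$. Put $N=|\mathcal Q|\le|\mathcal V||\mathcal K|$, and assume $N\ge1$.

The region $\Lambda\subseteq\mathbb R_+^{\mathcal Q}$ is compact and convex, and contains a positive vector. Let $\lambda^\circ$ maximize $\sum_q\log\lambda_q$ on it. As in (4), $\sum_q\lambda_q/\lambda_q^\circ\le N$ on $\Lambda$.

**Lemma 5.** *Give each link the length $y_e/\mu_e$, where $0\le y_e\le1$. For $q=(v,d)\in\mathcal Q$, let $u_q$ be the distance from $v$ to $d$. Then every $\lambda\in\Lambda$ satisfies*

$$\lambda\cdot u\le2\sqrt{N\,\lambda^\circ\!\cdot u}.$$

*Proof.* Decompose a schedulable flow $f$ for $\lambda$ into simple paths $\Gamma$ with values $\phi_\Gamma$. Discard cycles, and paths whose source is at distance zero.

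Consider a path $\Gamma$ from $s$ to $d$, and write $u_v$ for $u_{(v,d)}$. Draw $\theta$ uniformly from $(0,u_s)$, and cut $\Gamma$ at its last node $v$ with $u_v>\theta$. Let $\pi(\Gamma,v)$ be the probability of cutting at $v$. If $e=vw$ is the next link, a cut at $v$ requires $u_w\le\theta<u_v$. Since $u_v-u_w\le1/\mu_e$, we obtain

$$\pi(\Gamma,v)\,u_s\le1/\mu_e.\tag{5}$$

For $q=(v,d)$, sum over the class-$d$ paths through $v$ to define

$$\lambda'_q=\sum_\Gamma\phi_\Gamma\,\pi(\Gamma,v),\qquad a_q=\sum_\Gamma\phi_\Gamma\,\pi(\Gamma,v)\min\{u_v,u_s\},$$

where $s$ is the source of $\Gamma$. The path suffixes route $\lambda'$ by a flow that is at most $f$, so $\lambda'\in\Lambda$.

Clearly $a_q\le\lambda'_qu_q$. By (5), $a_q$ is at most the sum of $x_e(f)$ over the out-links of $v$, which is at most 1. Hence $a_q\le\sqrt{\lambda'_qu_q}$. Also $\min\{u_v,u_s\}\ge\theta$ at the cut and $\mathbb E\theta=u_s/2$, so $\sum_qa_q\ge\lambda\cdot u/2$. Therefore

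$$\frac{\lambda\cdot u}2\le\sum_q\sqrt{\lambda'_qu_q}\le\Big(\sum_q\frac{\lambda'_q}{\lambda_q^\circ}\Big)^{1/2}(\lambda^\circ\!\cdot u)^{1/2}\le\sqrt{N\,\lambda^\circ\!\cdot u}.\qquad∎$$

**Theorem 6.** *Every network of Section 2 has throughput price at most $\min\{\sqrt{|\mathcal E|},\,2\sqrt{|\mathcal V||\mathcal K|}\}$.*

*Proof.* The first bound is the diagonal case of John's ellipsoid argument [12]. Fix $\alpha>\sqrt{|\mathcal E|}$ and use

$$\Phi_e=x_e^2/p_e^\circ+\eta\|f_e\|^2,\qquad\eta>0.$$

By (4), a schedulable flow has energy at most $|\mathcal E|+\eta\sum_e\mu_e^2$, which is at most $\alpha^2$ for small $\eta$. The energy is quadratic, so for $\lambda\in\Lambda$ the Ohmic flow for $\lambda/\alpha$ has $\sum_ex_e^2/p_e^\circ\le1$. Since $x_e\le\frac12(x_e^2/p_e^\circ+p_e^\circ)$, this flow is schedulable.

For the second bound, let $x^\circ\in\mathcal P$ be the load vector of a schedulable flow for $\lambda^\circ$. Fix $\lambda\in\Lambda$. Minimizing over flows for $\lambda$, linear programming duality gives

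$$\min_f\sum_e\big(x_e(f)-\sqrt N\,x_e^\circ\big)^+=\max_{y\in[0,1]^{\mathcal E}}\big\{\lambda\cdot u-\sqrt N\,y\cdot x^\circ\big\},\tag{6}$$

where $u$ is the distance vector of Lemma 5. Put $\beta=\lambda^\circ\!\cdot u$. Since $y\cdot x^\circ\ge\beta$, Lemma 5 bounds the expression in braces by $\sqrt N(2\sqrt\beta-\beta)\le\sqrt N$.

Now fix $\alpha>2\sqrt N$ and use

$$\Phi_e=(x_e-x_e^\circ/2)^++\eta\|f_e\|^2 .$$

If $f$ attains the minimum in (6), then $x_e(f)\le2\sqrt N$ on every link. The flow $f/\alpha$ therefore has energy at most $\sqrt N/\alpha+\eta\sum_e\mu_e^2$. This is at most $1/2$ for a small $\eta$ that does not depend on $\lambda$.

So the Ohmic flow for $\lambda/\alpha$ satisfies $x\le(x^\circ+w)/2$, where $w\ge0$ and $\sum_ew_e\le1$. It is therefore schedulable. ∎

On the networks of Theorem 1, these upper bounds are within a factor 4 of the throughput price and within a factor 16 of the cost price.

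## 6. CONCLUSION

On directed networks with constant channels, requiring flows to follow a rate-independent circuit loses $\Theta(\sqrt{|\mathcal E|})$ in the worst case. This holds for throughput and, with nonbinding capacities, for the Dirichlet routing cost. A polynomial loss already occurs with one destination and one transmitter per node. A model of near-optimal routing on all such networks must therefore go beyond fixed monotone laws on individual links.

Two questions remain open. For one class in the minimal model, the exponent of $|\mathcal V|$ in the worst-case throughput price lies between $1/32$ and $1/2$. For dense networks with few classes, we do not know whether the cost price is also $O(\sqrt{|\mathcal V||\mathcal K|})$.
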